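# The Cost of Not Knowing the Quadratic Bregman Distance in Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study monotone equilibrium problems that satisfy a Bregman–Lipschitz-type condition for a quadratic function $g=\frac12\langle H\cdot,\cdot\rangle$, where the operator $H$ is unknown. Cost is measured by the number of queries to the bifunction. We give an extragradient algorithm that uses no information about $H$. On a convex set of radius $R$ in a Hilbert space, it reaches gap $\varepsilon$ with $O(1+R\sqrt{\operatorname{tr}H/\varepsilon})$ queries when $H$ has finite trace. Its rate is optimal among deterministic methods for every Schatten class. On a convex body in $\mathbb R^d$ of Bregman diameter $L$, it needs $O(1+\sqrt{dL/\varepsilon})$ queries. For deterministic methods and worst-case bodies, this is optimal up to a factor $O(\sqrt{\log d})$ in the range $\log^2d\lesssim L/\varepsilon\le d/\log d$. Since $O(L/\varepsilon)$ queries suffice when $H$ is known, not knowing it can cost a power of the dimension. A smaller power is shown to be necessary for randomized methods that query feasible points.

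**Keywords** Bregman distance · Equilibrium problem · Bregman–Lipschitz-type condition · Extragradient method · Oracle complexity

**Mathematics Subject Classification** 47H05 · 65K15 · 90C33 · 90C60

## 1 Introduction

Unless stated otherwise, $X$ is a real Hilbert space and $C\subset X$ is nonempty, bounded, closed and convex. Given a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem asks for

$$x^*\in C\quad\text{with}\quad f(x^*,y)\ge0\quad\text{for all }y\in C. \tag{1}$$

For monotone $f$, the accuracy of a point $x\in C$ is measured by $\operatorname{gap}(x)=\sup_{u\in C}f(u,x)$. A *query* at $x$ gives access to the function $f(x,\cdot)$. For a variational inequality, where $f(x,y)=\langle Ax,y-x\rangle$, a query is one evaluation of $A$.

The extragradient method of Korpelevich [15] was carried over to (1) in [26]. Eskandani et al. [8] studied a Bregman version under the condition

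$$f(x,z)-f(x,y)-f(y,z)\le c_1D_g(y,x)+c_2D_g(z,y). \tag{2}$$

Building on Hieu et al. [12], Eskandani and Raeisi [7] showed that $c_1$ and $c_2$ need not be known. Their experiments point to a second unknown. In their Example 2, a quadratic $g$ with a particular full matrix outperforms the Euclidean choice, and this matrix has to be supplied by the user. It is therefore natural to ask whether the matrix can be dispensed with as well, and at what cost.

Write $g=\frac12\langle H\cdot,\cdot\rangle$, absorb the coefficients into $H$, and put $L=\sup_{C\times C}D_g$. If $H$ is known, the averaged extragradient method reaches gap $\varepsilon$ with $O(1+L/\varepsilon)$ queries [4,22]. This order is optimal in high dimension [25]. If $H$ is unknown and $C\subset\mathbb R^d$, one can use the Euclidean structure of John's ellipsoid, which gives $O(dL/\varepsilon)$, or a cutting-plane method, which gives a bound of order $d\log(1/\varepsilon)$ [24]. Neither guarantee is sublinear in $d$.

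Existing adaptive methods learn a scalar step [1,7,12], a diagonal metric [6,16], or the best of finitely many geometries [11,20]. The results in [11,16,20] concern online learning or minimization. The quasi-Newton extragradient method of [13] learns a full matrix and eventually improves on the rate $1/n$, assuming a Lipschitz Jacobian. Spectral decay is exploited in [18] for minimization with a constant or Lipschitz Hessian.

In this paper we allow every quadratic $g$ and assume no differentiability of $f$. For monotone bifunctions that vanish on the diagonal, are convex and lower semicontinuous in the second variable, and satisfy (2), we prove the following.

1. If $C$ lies in a ball of radius $R$ and $H\preceq L_0I+K$ with $K\succeq0$, then Algorithm 1 needs $O(1+L_0R^2/\varepsilon+R\sqrt{\operatorname{tr}K/\varepsilon})$ queries, without knowing $H$, $L_0$ or $K$ (Theorem 1). For $H$ in the Schatten class $S_p$ this gives the rate $n^{-1-1/p}$, which no deterministic method can improve (Corollary 1 and Proposition 1).
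2. On every convex body in $\mathbb R^d$, it needs $O(1+\sqrt{dL/\varepsilon})$ queries (Theorem 2).
3. For large $d$ and $\log^2d\lesssim L/\varepsilon\le d/\log d$, there are bodies on which every deterministic method needs $\Omega(\sqrt{dL/(\varepsilon\log d)})$ queries (Theorem 4 and Corollary 2).

In this range, and up to a factor of order $\sqrt{\log d}$, the deterministic complexity is thus the geometric mean of the dimension and the complexity with known $H$. Theorem 5 gives a weaker polynomial lower bound for randomized methods.

The algorithm combines the extragradient step and a test of the kind used in [7,12] with three classical devices: centers of gravity [17], space dilation [27] and accuracy certificates [23]. Centroids of log-concave measures have been used in a related way in learning theory [10]. The point of the combination is that the learned metric enters the estimate only through its determinant. The lower bounds use the resisting oracles of [24] and the random directions of [21], arranged here along a tree.

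## 2 Preliminaries and Lemmas

For a bounded self-adjoint operator $M\succeq0$, we write

$$\|x\|_M^2=\langle Mx,x\rangle,\qquad D_M(y,x)=\tfrac12\|y-x\|_M^2,\qquad L(M,C)=\sup_{x,y\in C}D_M(y,x).$$

The operator $u\mapsto\langle a,u\rangle a$ is denoted by $a\otimes a$. A convex body is a compact convex subset of $\mathbb R^d$ with nonempty interior. Logarithms are natural.

**Lemma 1** [2] *Let $M\succeq0$ be invertible, let $c\in X$, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Then $\varphi+D_M(\cdot,c)$ has a unique minimizer $y=\operatorname{prox}^M_\varphi(c)$ on $C$, and*

$$\varphi(y)+D_M(y,c)+D_M(u,y)\le\varphi(u)+D_M(u,c),\qquad\forall u\in C.$$

**Lemma 2** [9] *Let $\varphi_1,\dots,\varphi_N:C\to\mathbb R$ be convex, with $\max_n\varphi_n\ge-\varepsilon$ on $C$. Then some convex combination of these functions is at least $-\varepsilon$ on $C$.*

**Lemma 3** [19] *For a log-concave probability density on $\mathbb R^k$, every half-space whose boundary contains the centroid has probability between $1/e$ and $1-1/e$.*

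**Lemma 4** [28] *If $(\xi_1,\dots,\xi_k)$ is a centered Gaussian vector and $r_i>0$, then*

$$\mathbb P(|\xi_i|\le r_i\text{ for all }i)\ge\prod_i\mathbb P(|\xi_i|\le r_i).$$

**Lemma 5** [14] *Suppose that the ellipsoid of least volume containing a convex body $C\subset\mathbb R^d$ is the unit ball. Then there is a random vector $\xi$ with values in $C$ such that $\mathbb E\xi=0$ and $\mathbb E\,\xi\otimes\xi=I/d$.*

**Lemma 6** [5] *Let a $d\times k$ matrix, $k\le d$, have independent $\mathcal N(0,1/d)$ entries, and let $t>0$. With probability at least $1-2e^{-dt^2/2}$, all its singular values are within $\sqrt{k/d}+t$ of $1$.*

The next lemma is the Vapnik–Chervonenkis inequality, combined with the fact that half-spaces cut at most $(m+1)^{d+1}$ subsets out of $m$ points in $\mathbb R^d$.

**Lemma 7** [29] *Draw $q\ge2/\theta^2$ independent points from a Gaussian measure $\mu$ on $\mathbb R^d$. The following holds with probability at least $1-4(2q+1)^{(d+1)N}e^{-q\theta^2/8}$. For every intersection $\Gamma$ of at most $N$ open or closed half-spaces, the fraction of the points lying in $\Gamma$ is within $\theta$ of $\mu(\Gamma)$.*

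We also need Gaussian measures of polyhedra in $X$. Fix $\sigma>0$, and let $\Omega$ be an intersection of finitely many closed half-spaces. Choose a finite-dimensional subspace $E$ containing their normals, and let $\gamma(\Omega)$ be the $\mathcal N(0,\sigma^2I_E)$-measure of $\Omega\cap E$. When $\gamma(\Omega)>0$, the mean of this Gaussian conditioned on $\Omega\cap E$ is called the *Gaussian centroid* of $\Omega$. Orthogonal Gaussian components are independent, so neither notion depends on $E$. The Gaussian centroid of $X$ is $0$.

## 3 Rate of Convergence

In this section, we state the algorithm, prove one lemma for each of its two kinds of steps, and derive the upper bounds. Put

$$\Delta(x,y,z)=f(x,z)-f(x,y)-f(y,z).$$

We use the following conditions.

**(A1)** For every $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.

**(A2)** For some bounded self-adjoint $H\succeq0$, we have $\Delta(x,y,z)\le D_H(y,x)+D_H(z,y)$ for all $x,y,z\in C$.

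**(A3)** $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

After a translation, we may assume that $C$ lies in the ball of radius $R>0$ about $0$.

---

**Algorithm 1** (Extragradient algorithm with unknown metric)

**Initialization.** Choose $\varepsilon>0$. Run the following stage for $N=1,2,4,\dots$ until the stopping criterion is met. At the start of each stage, set

$$\sigma^2=\frac{4R^2}{N},\qquad\lambda=\frac{\varepsilon N}{16R^2},\qquad M_0=\lambda I,\qquad\Omega_0=X.$$

**Iterative steps.** For $n=0,\dots,N-1$, let $c_n$ be the Gaussian centroid of $\Omega_n$ and compute

$$x_n=\operatorname{prox}^{M_n}_{0}(c_n),\qquad y_n=\operatorname{prox}^{M_n}_{f(x_n,\cdot)}(c_n),\qquad z_n=\operatorname{prox}^{M_n}_{f(y_n,\cdot)}(c_n).$$

Test the inequality

$$\Delta(x_n,y_n,z_n)\le D_{M_n}(y_n,x_n)+D_{M_n}(z_n,y_n)+\frac\varepsilon2. \tag{3}$$

*Cut.* If (3) holds, put $a_n=M_n(c_n-z_n)$ and

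$$\Omega_{n+1}=\Omega_n\cap\{u:\langle a_n,u-c_n\rangle\le0\},\qquad M_{n+1}=M_n.$$

*Dilation.* If (3) fails, take an $M_n$-orthonormal basis $\{e_i\}$ of $\operatorname{span}\{y_n-x_n,z_n-y_n\}$ and put

$$M_{n+1}=M_n+\sum_iM_ne_i\otimes M_ne_i,\qquad\Omega_{n+1}=\Omega_n.$$

**Stopping criterion.** If $\max_{n<N}f(y_n,u)\ge-\varepsilon$ for all $u\in C$, use Lemma 2 to choose $\alpha_n\ge0$ with $\sum_n\alpha_n=1$ and

$$\sum_{n<N}\alpha_nf(y_n,u)\ge-\varepsilon,\qquad\forall u\in C. \tag{4}$$

Return $\bar y=\sum_n\alpha_ny_n$.

---

**Remark 1** Each iteration makes two queries, at $x_n$ and $y_n$. Lemma 3 gives $\gamma(\Omega_n)>0$ by induction, so the centroids exist. The dilation does not depend on the chosen basis. When its test fails, the method of [7] shortens the step in all directions, whereas Algorithm 1 does so in at most two.

The centroids and the stopping criterion require no queries, but they are more expensive to compute than a step size. We make no claim about arithmetic cost. The proof only needs each half-space bounded by a hyperplane through $c_n$ to carry at most $2/3$ of $\gamma(\Omega_n)$. This leaves room for approximate centroids as in [3].

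**Lemma 8** *Assume (A1). If step $n$ is a cut and $u\in C$ satisfies $f(y_n,u)\le-\varepsilon$, then $a_n\ne0$ and*

$$\langle a_n,u-c_n\rangle\le-\sqrt\varepsilon\,\|a_n\|_{M_n^{-1}}.$$

*Proof* We omit the index $n$. Lemma 1 gives

$$f(x,y)+D_M(y,c)+D_M(z,y)\le f(x,z)+D_M(z,c),$$
$$f(y,z)+D_M(z,c)+D_M(u,z)\le f(y,u)+D_M(u,c).$$

With $\varphi=0$, it also gives $D_M(y,x)\le D_M(y,c)$. Adding the two displayed inequalities and using (3), we obtain

$$D_M(u,z)-D_M(u,c)\le f(y,u)+\Delta(x,y,z)-D_M(y,x)-D_M(z,y)\le-\frac\varepsilon2.$$

The left side equals $\langle a,u-c\rangle+\frac12\|a\|^2_{M^{-1}}$. Hence $a\neq0$, and

$$\langle a,u-c\rangle\le-\tfrac12\big(\varepsilon+\|a\|_{M^{-1}}^2\big)\le-\sqrt\varepsilon\,\|a\|_{M^{-1}}.\qquad\square$$

**Lemma 9** *Assume (A1), and suppose that (A2) holds up to an additive error $\varepsilon/2$. Let $H\preceq L_0I+K$, where $L_0\ge0$ and $K\succeq0$ has finite trace $\tau$. Then a stage with $\lambda\ge2L_0$ contains at most $4\tau/\lambda$ dilations.*

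*Proof* Let step $n$ be a dilation. Since (3) fails, one of the vectors $s\in\{y_n-x_n,z_n-y_n\}$ satisfies $\|s\|_H^2>\|s\|_{M_n}^2$. As $M_n\succeq\lambda I\succeq2L_0I$, it follows that $\|s\|_K^2>\frac12\|s\|_{M_n}^2$. We may take $e_1=s/\|s\|_{M_n}$. Direct multiplication shows that

$$M_{n+1}^{-1}=M_n^{-1}-\frac12\sum_ie_i\otimes e_i.$$

Therefore

$$\operatorname{tr}(M_{n+1}^{-1}K)\le\operatorname{tr}(M_n^{-1}K)-\tfrac12\|e_1\|_K^2\le\operatorname{tr}(M_n^{-1}K)-\tfrac14.$$

These traces are nonnegative, start at $\tau/\lambda$, and do not change at a cut. $\square$

**Theorem 1** *Assume (A1) and (A2). Let $H\preceq L_0I+K$, where $L_0\ge0$ and $K\succeq0$ has finite trace $\tau$. Then Algorithm 1 stops after a total of at most*

$$1+\frac{128L_0R^2}{\varepsilon}+92R\sqrt{\frac\tau\varepsilon} \tag{5}$$

*iterations. If (A3) also holds, then $\operatorname{gap}(\bar y)\le\varepsilon$. Both conclusions remain true if (A2) holds only up to an additive error $\varepsilon/2$.*

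*Proof* Put $N_*=\max\{32L_0R^2/\varepsilon,\ 23R\sqrt{\tau/\varepsilon}\}$, and consider a stage with $N\ge N_*$. Let it have $m$ dilations and $k=N-m$ cuts. Then $\lambda\ge2L_0$, and Lemma 9 gives

$$m\le\frac{64\tau R^2}{\varepsilon N}\le\frac N8. \tag{6}$$

Suppose that the stopping criterion fails. Then some $u\in C$ satisfies $f(y_n,u)<-\varepsilon$ for all $n<N$. By Lemma 8, every cut has a nonzero normal. Lemma 3 therefore yields

$$\gamma(\Omega_N)\le(2/3)^k. \tag{7}$$

We now bound $\gamma(\Omega_N)$ from below. Let $E$ be the span of $u$, the normals $a_n$, and all the vectors $y_n-x_n$ and $z_n-y_n$. By induction, the range of $M_n-\lambda I$ lies in $E$. Thus each $M_n$ and its inverse leave $E$ invariant, and we work in $E$ from now on.

Write $M=M_N$. A dilation multiplies the determinant by at most $4$, so $\det(M/\lambda)\le4^m$. Define the symmetric set

$$S=\{w\in E:\ |\langle a_n,w\rangle|\le\sqrt\varepsilon\,\|a_n\|_{M^{-1}}\text{ for every cut }n\}.$$

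Since $M^{-1}\preceq M_n^{-1}$, Lemma 8 shows that $u+S\subset\Omega_N$. The symmetry of $S$ gives

$$\gamma(u+S)=e^{-\|u\|^2/(2\sigma^2)}\int_S\cosh\frac{\langle u,w\rangle}{\sigma^2}\,d\gamma(w)\ge e^{-N/8}\gamma(S). \tag{8}$$

Let $\nu$ be the centered Gaussian measure on $E$ with covariance $\sigma^2\lambda M^{-1}=\frac\varepsilon4M^{-1}$. Because $M\succeq\lambda I$, its density is at most $\det(M/\lambda)^{1/2}\le2^m$ times that of $\gamma$. Under $\nu$, each constraint defining $S$ allows two standard deviations, so it holds with probability greater than $0.95$. By Lemma 4,

$$\gamma(S)\ge2^{-m}\nu(S)\ge2^{-m}(0.95)^k. \tag{9}$$

Combining (6)–(9), we find

$$k\log1.425\le\frac N8+m\log2\le\frac N4.$$

But $\log1.425>1/3$ and $k\ge7N/8$, so the left side exceeds $7N/24$. This contradiction shows that the stopping criterion holds in every stage with $N\ge N_*$.

The stage lengths double, so their sum is at most $\max\{1,4N_*\}$. This proves (5). Finally, (A1), (A3) and (4) give, for all $u\in C$,

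$$f(u,\bar y)\le\sum_n\alpha_nf(u,y_n)\le-\sum_n\alpha_nf(y_n,u)\le\varepsilon.\qquad\square$$

The algorithm does not use $L_0$ or $K$, so (5) holds for all splittings at once. The choice $K=0$ recovers the usual order $\|H\|R^2/\varepsilon$. Below, $\|H\|_p=(\operatorname{tr}H^p)^{1/p}$.

**Corollary 1** *Assume (A1)–(A3), and let $\|H\|_p<\infty$ for some $1\le p<\infty$. Then Algorithm 1 reaches gap $\varepsilon$ within*

$$O\Big(1+\big(\|H\|_pR^2/\varepsilon\big)^{p/(p+1)}\Big)$$

*iterations, with an absolute implied constant.*

*Proof* Put $T=\|H\|_pR^2/\varepsilon$ and $k=\max\{1,\lceil T^{p/(p+1)}\rceil\}$. Let $K$ be the part of $H$ corresponding to its $k$ largest eigenvalues. Then $\tau\le k^{1-1/p}\|H\|_p$, and we may take $L_0=k^{-1/p}\|H\|_p$. Since $T\le k^{1+1/p}$, the quantity (5) is at most $1+220k$. $\square$

In finite dimensions, the inner product can be chosen from $C$ alone. The resulting bound is affinely invariant.

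**Theorem 2** *Let $C\subset\mathbb R^d$ be a convex body. Run Algorithm 1 with $R=1$, in affine coordinates in which the ellipsoid of least volume containing $C$ is the unit ball. Under (A1)–(A3), it reaches gap $\varepsilon$ within*

$$1+92\sqrt{d\,L(H,C)/\varepsilon}$$

*iterations, for every $H$ that satisfies (A2). An additive error $\varepsilon/2$ in (A2) is again allowed.*

*Proof* Let $\xi,\xi'$ be independent copies of the random vector in Lemma 5. Then

$$\frac{\operatorname{tr}H}{d}=\mathbb E\|\xi\|_H^2=\mathbb E\,D_H(\xi,\xi')\le L(H,C).$$

Apply Theorem 1 with $L_0=0$ and $K=H$. $\square$

## 4 Strong Convergence

In this section, $C$ may be unbounded and $f$ need not be monotone. We assume instead that a solution $x^*$ of (1) satisfies, for some $\beta>0$,

**(A4)** $f(y,x^*)\le-\beta\|y-x^*\|^2$ for all $y\in C$.

This holds whenever $f$ is strongly pseudomonotone with constant $\beta$, as in [7, Theorem 6(i)].

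**Theorem 3** *Assume (A1), (A2) and (A4), and let $L_0$ and $\tau$ be as in Theorem 1. Suppose that $\beta$, a point $u_0$ and a positive number $R_0\ge\|u_0-x^*\|$ are given. Put $R_k=2^{-k}R_0$. Let $u_{k+1}$ be the output of Algorithm 1 on $C_k=\{u\in C:\|u-u_k\|\le R_k\}$, with center $u_k$, radius $R_k$ and $\varepsilon=\beta R_k^2/4$. Then $\|u_k-x^*\|\le2^{-k}R_0$ for all $k$, and each run takes at most*

$$1+512L_0/\beta+184\sqrt{\tau/\beta}$$

*iterations.*

*Proof* Suppose that $x^*\in C_k$. The iteration bound follows from (5). By convexity, (A4) and (4),

$$\beta\|u_{k+1}-x^*\|^2\le\beta\sum_n\alpha_n\|y_n-x^*\|^2\le-\sum_n\alpha_nf(y_n,x^*)\le\frac{\beta R_k^2}{4}.$$

Hence $x^*\in C_{k+1}$, and the result follows by induction. $\square$

## 5 Lower Bounds

In this section, we construct variational inequalities that are hard for all methods. A method knows $C$ and the numerical parameters of the problem class. It makes adaptive queries, may perform arbitrary computations, and returns a point of $C$.

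For $t\in\mathbb R^N$, put $m_0(t)=0$ and $m_j(t)=\max\{0,t_1,\dots,t_j\}$. Define $F:\mathbb R^N\to\mathbb R^N$ by

$$F_j(t)=m_j(t)-m_{j-1}(t).$$

The map $F$ is positively homogeneous, $F_j$ depends only on $t_1,\dots,t_j$, and

$$F_l(t)=0\quad\text{whenever }t_l\le t_j\text{ for some }j<l. \tag{10}$$

**Lemma 10**

(i) *$F$ is monotone and $2$-Lipschitz, and $\langle F(t),t\rangle\ge\frac12m_N(t)^2$.*

(ii) *Let $N=2^\ell$ with $\ell\ge1$. There is a norm $|\cdot|_\circ\le\|\cdot\|$ on $\mathbb R^N$, induced by an inner product, such that*

$$\langle F(t)-F(t'),u\rangle\le10\,|t-t'|_\circ|u|_\circ,\qquad\forall t,t',u\in\mathbb R^N,$$

*and $|v|_\circ\le3\ell$ whenever $1\ge v_1\ge\dots\ge v_N\ge0$.*

*Proof* We use the convention $v_0=u_0=0$, and write $v(I)=v_k-v_i$ for an integer interval $I=(i,k]$. For $J=\{j_1<\dots<j_r\}\subset\{1,\dots,N\}$, put $j_0=0$, $I_a=(j_{a-1},j_a]$ and

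$$B_J(v,u)=\sum_{a=1}^rv(I_a)\,u_{j_a}.$$

Each ordering of $0,t_1,\dots,t_N$ defines a closed convex cone. On that cone, $\langle F(t),u\rangle=B_J(t,u)$, where $J$ is the set of positions of the successive maxima. A segment splits into finitely many pieces, each lying in one cone. Hence $\langle F(t)-F(t'),u\rangle$ is a convex combination of the numbers $B_J(t-t',u)$, and it suffices to estimate the forms $B_J$.

Summation by parts gives

$$B_J(v,u)+B_J(u,v)=v_{j_r}u_{j_r}+\sum_av(I_a)u(I_a). \tag{11}$$

In particular, $B_J(v,v)\ge\frac12v_{j_r}^2$. Let $V(v)=\max_J(\sum_av(I_a)^2)^{1/2}$. Then $\max_j|v_j|\le V(v)\le2\|v\|$. The Cauchy–Schwarz inequality and (11) yield

$$|B_J(v,u)|\le V(v)\|u\|,\qquad|B_J(v,u)|\le V(u)\|v\|+2V(v)V(u)\le5\|v\|V(u). \tag{12}$$

These facts prove (i).

For (ii), we use a dyadic decomposition of Rademacher–Menshov type. For an interval $I\subset(0,N]$, let $[v]_I^2$ be the sum of $v(D)^2$ over all dyadic intervals $D\subset I$. Put $[v]=[v]_{(0,N]}$ and $\rho(v)=\sqrt{2\ell}\,[v]$. Every interval is a disjoint union of at most $2\ell$ dyadic intervals, which we call its pieces. By the Cauchy–Schwarz inequality, $V(v)\le\rho(v)$.

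Put $h_i=v_i-v_{i-1}$ and $h'_k=u_k-u_{k-1}$. Then

$$B_J(v,u)=\sum_{1\le k<i\le j_r}h_ih'_k+\sum_a\ \sum_{i,k\in I_a,\ i\le k}h_ih'_k. \tag{13}$$

Consider either type of triangular sum over one interval $I$. We divide its pairs $(i,k)$ into three groups.

- Pairs in different pieces contribute at most $(\sum_D|v(D)|)(\sum_D|u(D)|)\le2\ell[v]_I[u]_I$ in absolute value, where $D$ runs over the pieces.
- Pairs $i\ne k$ in the same piece are grouped by the smallest dyadic interval containing both. Each such interval contributes $v(D')u(D'')$, where $D'$ and $D''$ are its halves in a fixed order. The total is at most $[v]_I[u]_I$ in absolute value.
- Pairs $i=k$, if present, contribute at most $[v]_I[u]_I$ in absolute value.

Since $\sum_a[v]_{I_a}[u]_{I_a}\le[v][u]$, it follows from (13) that

$$|B_J(v,u)|\le(4\ell+4)[v][u]\le4\rho(v)\rho(u). \tag{14}$$

Define

$$|v|_\circ^2=\min\{\rho(v')^2+\|v''\|^2:\ v=v'+v''\}.$$

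This is a quotient of a Hilbert norm, and $|v|_\circ\le\min\{\rho(v),\|v\|\}$. For optimal decompositions of $v$ and $u$, (12) and (14) give

$$|B_J(v,u)|\le5\big(\rho(v')+\|v''\|\big)\big(\rho(u')+\|u''\|\big)\le10|v|_\circ|u|_\circ.$$

Finally, a vector $v=(1,\dots,1,0,\dots,0)$ has at most two nonzero increments, so $\rho(v)^2\le2\ell\cdot2(\ell+1)\le9\ell^2$. Every nonincreasing vector with entries in $[0,1]$ is a convex combination of such vectors and $0$. $\square$

Given $a_1,\dots,a_N\in X$ and $b\in\mathbb R^N$, let $U:\mathbb R^N\to X$ have columns $a_j$, and define

$$t(x)=b-U^*x,\qquad Ax=-UF(t(x)),\qquad f(x,y)=\langle Ax,y-x\rangle. \tag{15}$$

By Lemma 10(i), $f$ satisfies (A1) and (A3). Moreover,

$$\Delta(x,y,z)=\big\langle F(t(x))-F(t(y)),\,t(z)-t(y)\big\rangle. \tag{16}$$

If $x^*\in C$ and $t(x^*)=0$, then taking $u=(x+x^*)/2$ in the definition of the gap gives

$$\operatorname{gap}(x)\ge\tfrac14\langle F(t(x)),t(x)\rangle\ge\tfrac18\max\{0,t_N(x)\}^2,\qquad\forall x\in C. \tag{17}$$

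In the proofs below, we add idle queries if necessary, so that the method queries $x_1,\dots,x_{N-1}$ and returns $x_N$. The *truncated answer* to $x_j$ is $-\sum_{i\le j}F_i(t(x_j))a_i$. It involves only $a_1,\dots,a_j$. By (10), it equals $Ax_j$ provided that

$$t_l(x_j)\le t_j(x_j)\quad\text{for all }l>j. \tag{18}$$

We first show that Corollary 1 is sharp. This is a form of the classical $1/n$ lower bound (compare [25]) that keeps track of the rank.

**Proposition 1** *Let $1\le p<\infty$, $h>0$ and $\dim X\ge2n+2$, and let $C$ be a ball of radius $R$. For every deterministic method with $n$ queries, there is a variational inequality satisfying (A1)–(A3) with $\|H\|_p=h$ on which the output has gap at least $hR^2/(16(n+1)^{1+1/p})$.*

*Proof* Put $N=n+1$. By translation and scaling, assume that $C$ is centered at $0$, $R=\sqrt N$ and $h=2N^{1/p}$. Take $b=(1,\dots,1)$. On receiving $x_j$, choose a unit vector $a_j$ orthogonal to $x_1,\dots,x_j,a_1,\dots,a_{j-1}$, and give the truncated answer.

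Then $t_l(x_j)=1$ for $l\ge j$, so (18) holds. By (16) and Lemma 10(i), (A2) holds with $H=2UU^*$, and $\|H\|_p=h$. The point $x^*=\sum_ja_j$ lies in $C$ and has $t(x^*)=0$. Hence (17) gives $\operatorname{gap}(x_N)\ge1/8$, which is the stated bound. $\square$

In this example $L(H,C)$ is of order $N$. To make it much smaller, we restrict the possible solutions to the leaves of a tree.

Consider the rooted tree of depth $N$ in which every nonleaf node has $q=d^7$ children. We attach a vector of $\mathbb R^d$ to each node other than the root. Let $\mu=\mathcal N(0,I/d)$ and

$$\eta=24\sqrt{N\log d/d}.$$

**Lemma 11** *If $d$ exceeds an absolute constant and $\eta\le1/2$, the vectors can be chosen with the following properties.*

(a) *For any two leaves, the Gram matrix of the vectors on the union of their two paths is within $\eta$ of the identity in operator norm.*

(b) *For every nonleaf node and every intersection $\Gamma$ of at most $N$ open or closed half-spaces, the fraction of its children whose vectors lie in $\Gamma$ is within $d^{-2}$ of $\mu(\Gamma)$.*

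*Proof* Draw the vectors independently from $\mu$. The union of two paths carries at most $2N$ vectors, and there are at most $d^{14N}$ pairs of leaves. Apply Lemma 6 with $t=6\sqrt{N\log d/d}$. Except with probability $2d^{-4N}$, all the singular values concerned are within $\eta/3$ of $1$. This implies (a).

There are at most $q^N$ nonleaf nodes, and $N\le d$. By Lemma 7, property (b) fails with probability at most

$$4q^N(2q+1)^{(d+1)N}e^{-d^3/8}\le\exp\big(O(d^2\log d)-d^3/8\big).$$

For large $d$, the two failure probabilities sum to less than $1$. $\square$

Fix such a tree with $N=2^\ell\ge2$, and put $b_j=1-j/(2N)$. For a leaf $s$, let $U_s$ have as columns the vectors along the path to $s$, in order. Define

$$x^s=U_s(U_s^*U_s)^{-1}b,\qquad C=\operatorname{conv}\big(\{x:\|x\|\le1\}\cup\{x^s:s\text{ a leaf}\}\big). \tag{19}$$

Then $C$ is a convex body and $U_s^*x^s=b$. By (a), $\|x^s\|^2=\langle(U_s^*U_s)^{-1}b,b\rangle\le2N$. Thus $\|x\|^2\le2N$ on $C$.

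**Lemma 12** *For every leaf $s$, the bifunction (15) with $U=U_s$ satisfies (A2) for an operator $H_s$ with*

$$L(H_s,C)\le\Lambda:=20\big(3\ell+4\eta\sqrt N\big)^2.$$

*Proof* Define $H_s$ by $\|w\|_{H_s}^2=10|U_s^*w|_\circ^2$. Condition (A2) follows from (16) and Lemma 10(ii). It remains to show that

$$|U_s^*x|_\circ\le3\ell+4\eta\sqrt N,\qquad\forall x\in C. \tag{20}$$

On the unit ball this holds because $\|U_s\|\le\sqrt{3/2}$. By convexity, we need only consider $x=x^{s'}$.

Suppose that the paths to $s$ and $s'$ share exactly $j$ nonroot nodes. Let $P_j$ be the projection onto the first $j$ coordinates, and put $\alpha=(U_{s'}^*U_{s'})^{-1}b$. Property (a) gives

$$\|U_s^*U_{s'}-P_j\|\le\eta,\qquad\|\alpha\|\le2\sqrt N,\qquad\|\alpha-b\|\le2\eta\sqrt N.$$

Consequently,

$$\|U_s^*x^{s'}-P_jb\|\le\|(U_s^*U_{s'}-P_j)\alpha\|+\|P_j(\alpha-b)\|\le4\eta\sqrt N.$$

The vector $P_jb$ is nonincreasing with entries in $[0,1]$, so $|P_jb|_\circ\le3\ell$. This proves (20). $\square$

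**Theorem 4** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $1\le n\le cd/\log d$ and $L>0$. There is a convex body $C\subset\mathbb R^d$ such that, for every deterministic method with $n$ queries, some variational inequality satisfying (A1)–(A3) with $L(H,C)\le L$ forces the output $\hat x$ to satisfy*

$$\operatorname{gap}(\hat x)\ge\frac{cL}{\log^2(2n)+n^2\log d/d}. \tag{21}$$

*Proof* Let $N$ be a power of $2$ with $n+1\le N\le2n$. For small $c$ we have $\eta\le1/2$, and we take the body (19). We first construct an unscaled instance by selecting a path while the method runs.

Start at the root with $\Gamma_0=\mathbb R^d$. On receiving $x_j$, where $1\le j\le N$, consider the children of the current node whose vectors lie in $\Gamma_{j-1}$. Move to one whose vector $a_j$ minimizes $\langle a_j,x_j\rangle$. Give the truncated answer if $j<N$, and put

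$$\Gamma_j=\Gamma_{j-1}\cap\{a:\langle a,x_j\rangle\ge\langle a_j,x_j\rangle\}.$$

We show by induction that this choice is possible, and that

$$\langle a_j,x_j\rangle\le0,\qquad\mu(\Gamma_j)\ge1-jd^{-2}. \tag{22}$$

The set $\Gamma_{j-1}\cap\{a:\langle a,x_j\rangle\le0\}$ is an intersection of at most $N$ half-spaces. Its measure is at least $\frac12-Nd^{-2}>d^{-2}$. By Lemma 11(b), it contains the vector of a child. Thus $a_j$ exists and $\langle a_j,x_j\rangle\le0$.

The set $\Gamma_{j-1}\setminus\Gamma_j$ is empty or is an intersection of at most $N$ half-spaces. By the choice of $a_j$, it contains no vector of a child of the node just left. Lemma 11(b) bounds its measure by $d^{-2}$, which completes the induction.

Let $s$ be the leaf reached. For $l>j$, we have $a_l\in\Gamma_j$ and $b_l<b_j$. Therefore (18) holds, and all the answers agree with the operator (15) for $U=U_s$. By (22), $t_N(x_N)\ge b_N=1/2$. Applying (17) with $x^*=x^s$, we get $\operatorname{gap}(x_N)\ge1/32$.

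Now carry out this construction with all answers multiplied by $L/\Lambda$, a factor that does not depend on $s$. By Lemma 12, the resulting instance satisfies (A2) with $L(H,C)\le L$, and the gap is at least $L/(32\Lambda)$. Since $\Lambda=O(\log^2(2n)+n^2\log d/d)$, this proves (21). $\square$

Let $\mathcal Q(d,T)$ be the least number of queries that, on every convex body $C\subset\mathbb R^d$, allows some deterministic method to guarantee gap at most $\varepsilon$ for all $f$ satisfying (A1)–(A3) with $L(H,C)\le T\varepsilon$. By scaling, this number does not depend on $\varepsilon$.

**Corollary 2** *There are absolute constants $c',c''>0$ such that, for all large $d$ and all $T$ with $c''\log^2d\le T\le d/\log d$,*

$$c'\sqrt{\frac{dT}{\log d}}\le\mathcal Q(d,T)\le2+184\sqrt{dT}.$$

*Proof* The upper bound is Theorem 2. For the lower bound, apply Theorem 4 with $L=T\varepsilon$ and $n=\lfloor c'\sqrt{dT/\log d}\rfloor$. If $c'$ is small and $c''$ and $d$ are large, then $1\le n\le cd/\log d$, and the denominator in (21) is less than $cT$. The gap then exceeds $\varepsilon$, so $\mathcal Q(d,T)\ge n+1$. $\square$

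At the lower end of this range, $O(\log^2d)$ queries suffice when $H$ is known, while $\Omega(\sqrt{d\log d})$ are necessary when it is not. Randomization does not remove the polynomial loss.

**Theorem 5** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $1\le n\le c(d/\log d)^{1/3}$ and $L>0$. There is a convex body $C\subset\mathbb R^d$ such that every randomized method making $n$ queries in $C$ has expected gap at least $cL/\log^2(2n)$ on some variational inequality satisfying (A1)–(A3) with $L(H,C)\le L$.*

*Proof* Take $N$ and $C$ as in the proof of Theorem 4. For suitable $c$ and $d_0$, we have $N^3\le d/(128\log d)$ and $\eta\le1/2$. If $x\in C$, then $\|x\|^2\le2N$. Hence each of the sets $\{a:\pm\langle a,x\rangle>1/(4N)\}$ has $\mu$-measure at most $e^{-d/(64N^3)}\le d^{-2}$. By Lemma 11(b), at most a fraction $4d^{-2}$ of the children of any node satisfy $|\langle a,x\rangle|>1/(4N)$.

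Choose a leaf uniformly at random, with path vectors $a_1,\dots,a_N$. Fix the random seed of the method, and run it with truncated answers multiplied by $L/\Lambda$. Then $x_j$ depends only on the first $j-1$ nodes of the path. For $l\ge j$, conditioning on the first $l-1$ nodes shows that

$$\mathbb P\big(|\langle a_l,x_j\rangle|>1/(4N)\big)\le4d^{-2}.$$

With probability at least $1-4N^2/d^2\ge1/2$, none of these events occurs.

In that case (18) holds, because $b_j-b_l\ge1/(2N)$ for $l>j$. The run therefore coincides with the run on the true scaled operator. Also $t_N(x_N)\ge1/4$, so (17) gives a gap of at least $L/(128\Lambda)$.

The gap is always nonnegative. Averaging over the seed and the leaf, we find a leaf for which the expected gap is at least $L/(256\Lambda)$. Here $\Lambda=O(\log^2(2n))$, since $N^2\log d\le d$. $\square$

**Remark 2** The bodies in Theorems 4 and 5 depend on $d$ and $n$, and particular bodies can be easier. On a Euclidean ball, for instance, $L(H,C)=2\|H\|R^2$, so Theorem 1 with $K=0$ loses only a constant factor. We leave open both the factor $\sqrt{\log d}$ in Corollary 2 and the exact randomized complexity.

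## 6 Application

We finish with three classes of problems to which the upper bounds apply. In each case, the structure is used only in the analysis and is not given to the algorithm.

**Example 1** Let $A=A_0+S^*BS$. Here $A_0$ is monotone and $L_0$-Lipschitz, $S$ is a Hilbert–Schmidt operator into a Hilbert space $Y$, and $B:Y\to Y$ is monotone and $1$-Lipschitz. For convex lower semicontinuous $\varphi:C\to\mathbb R$, the bifunction

$$f(x,y)=\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)$$

satisfies (A1)–(A3) with $H=L_0I+S^*S$. Theorem 1 gives gap $\varepsilon$ within

$$1+128L_0R^2/\varepsilon+92R\|S\|_{HS}/\sqrt\varepsilon$$

iterations. When $A_0$ is constant, this is the rate $1/n^2$, although $B$ need be neither differentiable nor a gradient.

**Example 2** Let $f(x,y)=\langle Px+Qy+q,y-x\rangle$, the type of bifunction used in [7, Example 2], with bounded self-adjoint $P\succeq Q\succeq0$. Then

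$$\Delta(x,y,z)=\langle(P-Q)(x-y),z-y\rangle,$$

and (A1)–(A3) hold with $H=P-Q$. If $P-Q$ has finite trace, Algorithm 1 needs at most $1+92R\sqrt{\operatorname{tr}(P-Q)/\varepsilon}$ iterations.

**Example 3** Let $A$ be monotone, and possibly discontinuous, on a convex body $C\subset\mathbb R^d$. Suppose that some unknown $G\succeq0$ satisfies $\langle Ax-Ay,w\rangle\le\|w\|_G$ for all $x,y\in C$ and $w\in\mathbb R^d$. Put $W=\max_{x,y\in C}\|x-y\|_G$. Since

$$\|w\|_G\le\frac{\|w\|_G^2}{2\varepsilon}+\frac\varepsilon2,$$

condition (A2) holds with $H=G/\varepsilon$ up to the error $\varepsilon/2$. By Theorem 2, gap $\varepsilon$ is reached within $1+66W\sqrt d/\varepsilon$ iterations.
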